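# A short proof of Type I error control for heavy-tailed combinations of dependent Gaussian p-values

Claude

*Autonomous unpublished manuscript*

**Abstract:** The Cauchy and Lévy combination tests use critical values computed under independence, although they are applied to dependent p-values. Kim and Park (2025) showed that both tests have size asymptotic to the level $\alpha$ as $\alpha\to0$, in the worst case over Gaussian statistics with correlations in $[0,\rho]$, $\rho<1$, when the number $d$ of p-values grows as a small power of $1/\alpha$. We give a short, self-contained proof of this theorem. An elementary inequality reduces it to one fractional moment of a product of two transformed p-values, and Hölder's inequality bounds that moment. For centered Gaussian statistics with correlations in $[-\rho,\rho]$, the proof shows that the size divided by $\alpha$ tends to one uniformly whenever $d=O(\alpha^{-a})$ and $2\rho a<1-\rho$. This range strictly contains both ranges of Kim and Park. The same argument covers the generalized harmonic mean of index $\eta>0$ when $2a\max(\rho,\eta-1)<1-\rho$.

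**Key words and phrases:** Cauchy transformation; combining p-values; fractional moment; Gaussian copula; harmonic mean; Lévy transformation.

## 1. Introduction

A standard way to pool evidence in meta-analysis is to transform several p-values and add the results. Classical rules such as that of Fisher (1934) are calibrated for independent p-values. In genomic applications the p-values are numerous and their correlations are often unknown, so one needs a rule whose critical value remains usable under dependence.

Heavy-tailed transformations provide such rules at small significance levels. Liu and Xie (2020) introduced the Cauchy combination test, and Wilson (2019, 2021) studied the harmonic mean and the Lévy combination test. For a fixed number of p-values, Fang et al. (2023) and Gui et al. (2025) treated regularly varying transformations in general. For a diverging number, Liu and Xie (2020) assumed a correlation matrix with bounded eigenvalues, and Long et al. (2023) imposed conditions on bivariate tails. Kim and Park (2025, Theorem 3) allowed every Gaussian correlation matrix with off-diagonal entries in $[0,\rho]$, which includes equicorrelation. The closest later result is that of Yang and Xue (2026), who also allow unequal weights and approximate p-values. The fixed-level problem is different: there the Cauchy test is in general not asymptotically exact (Ota, 2026).

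The common idea behind the tail approximations is that a large sum comes from one large summand, as in Davis and Resnick (1996, Lemma 2.1). Following Liu and Xie (2020), one compares the sum with single summands at slightly perturbed thresholds, and the work lies in showing that the remaining joint events are negligible. Yang and Xue (2026), for example, prove a joint tail estimate uniformly over a band of pairs of thresholds. To do so they condition on one statistic, confine it to a suitable interval, and compare normal quantiles.

In this paper we keep the perturbed thresholds and dispense with the joint tail estimates. We observe that whenever the sum and the single summands disagree, the sum of the cross products is large. One moment of these products then controls the whole error. The proof uses no conditional distributions, no truncation, no normal tail or quantile estimates, and no lemma from earlier work. It handles the two tests, and one-sided and two-sided p-values, in a single calculation. It yields the theorem of Kim and Park in full, over a wider range of dimensions.

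Section 2 defines the statistics. Section 3 states two lemmas and the main theorem, and compares the ranges of dimensions. Section 4 treats the generalized harmonic mean, and Section 5 concludes. Complete proofs are in the supplementary materials that follow Section 5.

## 2. Test statistics for combining dependent p-values

Under the null hypothesis $H_0$, let $\mathbf X=(X_1,\ldots,X_d)^T\sim N_d(0,\Sigma)$, where $\Sigma=(\rho_{ij})$ is a correlation matrix. Each $p_i$ is one of
$$1-\Phi(X_i),\qquad \Phi(X_i),\qquad 2\{1-\Phi(|X_i|)\},$$
where $\Phi$ is the standard normal distribution function. We use only that $p_i$ is a function of $X_i$ and is uniform on $(0,1)$.

The two statistics are
$$T_{\text{Cauchy}}=\frac1d\sum_{i=1}^d\tan\{\pi(1/2-p_i)\},\qquad 
T_{\text{Lévy}}=\frac1{d^2}\sum_{i=1}^d\Big\{\Phi^{-1}\Big(\frac{1+p_i}{2}\Big)\Big\}^{-2}.$$
Their summands are standard Cauchy and standard Lévy variables. The tests reject when $T_{\text{Cauchy}}\ge c_\alpha$ and when $T_{\text{Lévy}}\ge \ell_\alpha$, where $c_\alpha$ and $\ell_\alpha$ are the upper $\alpha$ quantiles of these laws. Both laws are stable, so both tests have size exactly $\alpha$ when $\Sigma=I$.

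We write either statistic as $T=d^{-1/\eta}\sum_i Y_i$ and its critical value as $t_\alpha$, with $\eta=1$ for Cauchy and $\eta=1/2$ for Lévy. For $v>0$, the tail $P(Y_1>v)$ equals $\pi^{-1}\arctan(1/v)$ in the first case and $2\Phi(v^{-1/2})-1$ in the second. The Cauchy law is symmetric and the Lévy law is positive. Hence
$$P(Y_1>v)\sim\kappa v^{-\eta}\quad(v\to\infty),\qquad \mathsf E|Y_1|^b<\infty\quad(0<b<\eta), \tag{2.1}$$
with $\kappa=1/\pi$ and $\kappa=\sqrt{2/\pi}$, respectively. In particular, $t_\alpha^{\eta}\sim\kappa/\alpha$ as $\alpha\to0$.

## 3. Type I error

Fix $0\le\rho<1$. We consider two classes of $d\times d$ correlation matrices,
$$\mathcal F_{d,\rho}=\{\Sigma:0\le\rho_{ij}\le\rho\text{ for } i\ne j\}\ \subset\ 
\mathcal F^{\pm}_{d,\rho}=\{\Sigma:|\rho_{ij}|\le\rho\text{ for } i\ne j\}.$$
The smaller class is that of Kim and Park (2025). We write $P^\Sigma_{H_0}$ for the null probability, $I(\cdot)$ for an indicator, and $[x]$ for the integer part of $x$. Sums over $i\ne j$ run over ordered pairs.

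### 3.1 Control of Type I error

The first lemma is deterministic. It compares the event that a sum is large with the number of large summands.

**Lemma 1.** *Let $y_1,\ldots,y_d$ be real, and let $u>0$, $0<\epsilon<1$ and $0<s\le1$. Put*
$$S=\sum_i y_i,\qquad N_\pm=\#\{i:y_i>(1\pm\epsilon)u\},\qquad W=\sum_{i\ne j}\Big(\frac{|y_iy_j|}{\epsilon u^2}\Big)^{s}.$$
*Then*
$$N_+-W\ \le\ I(S>u)\ \le\ I(S\ge u)\ \le\ N_-+W. \tag{3.1}$$

When (3.1) is applied to $Y_1,\ldots,Y_d$, the expectations of $N_\pm$ depend only on the marginal law. Dependence enters through $W$ alone, and the second lemma bounds its terms.

**Lemma 2.** *Let $m>1+\rho$. There is a finite constant $K=K(\rho,m)$ with the following property. If $(X,X')$ is bivariate normal with standard normal marginals and correlation in $[-\rho,\rho]$, then for all Borel functions $f,g\ge0$,*
$$\mathsf E\{f(X)g(X')\}\le K\,\{\mathsf Ef(X)^m\}^{1/m}\{\mathsf Eg(X')^m\}^{1/m}.$$

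Lemma 2 is not new. It is a weak form of the hypercontractive inequality of Nelson (1973), which permits $m=1+\rho$ and $K=1$. The weak form suffices here and has a direct proof of a few lines. That proof starts from the density bound familiar from the normal comparison lemma (Leadbetter et al., 1983, Chapter 4).

Taking expectations in (3.1) gives the main result.

**Theorem 1.** *Let $0\le\rho<1$ and $a\ge0$ satisfy $2\rho a<1-\rho$, and let $d=d(\alpha)\ge1$ be integers with $d=O(\alpha^{-a})$ as $\alpha\to0$. For $(T,t_\alpha)=(T_{\text{Cauchy}},c_\alpha)$ and for $(T,t_\alpha)=(T_{\text{Lévy}},\ell_\alpha)$,*
$$\lim_{\alpha\to0}\ \sup_{\Sigma\in\mathcal F^\pm_{d,\rho}}\left|\frac{P^\Sigma_{H_0}(T\ge t_\alpha)}{\alpha}-1\right|=0 .$$

**Remark 1.** The cross products are useful for the following reason. A single summand has moments only of order below $\eta$, so Markov's inequality applied to it does not even reach the order $u^{-\eta}$ of its tail. By Lemma 2, a product $Y_iY_j$ has moments of every positive order $s<\eta/(1+\rho)$, and in (3.1) it is compared with $u^2$. This gives an error of order $u^{-2s}$ per pair. Since $\rho<1$, we can take $2s>\eta$, and the surplus pays for the number of pairs.

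### 3.2 Comparison of the ranges of dimensions for $T_{\text{Cauchy}}$ and $T_{\text{Lévy}}$

Theorem 3 of Kim and Park (2025) is the following special case.

**Corollary 1.** *Let $0\le\rho<1$.*

1. *If $0<a_C<\dfrac{1-\rho^2}{(\sqrt3\rho+\sqrt2)^2}$ and $d=[c_\alpha^{a_C}]$, then*
$$\lim_{\alpha\to0}\sup_{\Sigma\in\mathcal F_{d,\rho}}\frac{P^\Sigma_{H_0}(T_{\text{Cauchy}}\ge c_\alpha)}{P^I_{H_0}(T_{\text{Cauchy}}\ge c_\alpha)}=\lim_{\alpha\to0}\sup_{\Sigma\in\mathcal F_{d,\rho}}\frac{P^\Sigma_{H_0}(T_{\text{Cauchy}}\ge c_\alpha)}{\alpha}=1.$$

2. *If $0<a_L<\dfrac{1-\rho^2}{5\rho^2+4\sqrt3\rho+2}$ and $d=[\ell_\alpha^{a_L}]$, then*
$$\lim_{\alpha\to0}\sup_{\Sigma\in\mathcal F_{d,\rho}}\frac{P^\Sigma_{H_0}(T_{\text{Lévy}}\ge \ell_\alpha)}{P^I_{H_0}(T_{\text{Lévy}}\ge \ell_\alpha)}=\lim_{\alpha\to0}\sup_{\Sigma\in\mathcal F_{d,\rho}}\frac{P^\Sigma_{H_0}(T_{\text{Lévy}}\ge \ell_\alpha)}{\alpha}=1.$$

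On the scale $d=O(\alpha^{-a})$, the two parts correspond to $a=a_C$ and $a=2a_L$. For the Cauchy test, the rate condition in Corollary 2 of Yang and Xue (2026) is $\rho\sqrt{1+3a}+\sqrt{2(1-\rho^2)a}<1$, or equivalently $a<(1-\rho^2)/(\sqrt5\rho+\sqrt2)^2$. Table 1 lists the resulting bounds.

**Table 1.** Upper bounds on $a$ in the sufficient conditions.

| | $\rho=0$ | $\rho=0.1$ | $\rho=0.5$ | $\rho=0.9$ |
|---|---|---|---|---|
| Yang and Xue, Cauchy | 0.5 | 0.369 | 0.117 | 0.016 |
| Kim and Park, Cauchy | 0.5 | 0.393 | 0.144 | 0.021 |
| Kim and Park, Lévy | 1 | 0.722 | 0.223 | 0.031 |
| Theorem 1, both tests | $\infty$ | 4.5 | 0.5 | 0.056 |

**Remark 2.** Kim and Park compare the robustness of the two tests through their two ranges, of which the Lévy range is the larger. Theorem 1 shows that the Cauchy test is also asymptotically exact throughout that larger range. This does not exclude a difference between the tests at a fixed level or when $d$ grows faster.

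## 4. Type I error of the generalized harmonic mean of p-values

For $\eta>0$, the generalized harmonic mean test rejects when
$$p^{gHMP(\eta)}=d\Big/\Big(\sum_{i=1}^dp_i^{-1/\eta}\Big)^{\eta}$$
is less than $\alpha$. The summands $p_i^{-1/\eta}$ satisfy (2.1) with $\kappa=1$, so the same method applies.

**Theorem 2.** *Let $0\le\rho<1$, $\eta>0$ and $a\ge0$ satisfy $2a\max(\rho,\eta-1)<1-\rho$, and let $d=d(\alpha)\ge1$ be integers with $d=O(\alpha^{-a})$. Then*
$$\lim_{\alpha\to0}\ \sup_{\Sigma\in\mathcal F^\pm_{d,\rho}}\left|\frac{P^\Sigma_{H_0}(p^{gHMP(\eta)}<\alpha)}{\alpha}-1\right|=0 .$$

This contains Theorem 5 of Kim and Park (2025), which assumes $a<(1-\rho^2)/D$ with
$$D=(\eta+2)\rho^2+2\eta+2\rho\sqrt{(\eta+1)(2\eta+1)}.$$
Indeed, $D\ge2\rho^2+2\eta+2\rho(\eta+1)=2(1+\rho)(\rho+\eta)$, so their assumption implies $2a(\rho+\eta)<1-\rho$.

## 5. Concluding Remarks

For Gaussian statistics with correlations bounded by $\rho<1$ in absolute value, and at the growth rates of Theorems 1 and 2, Type I error control follows from one pointwise inequality and one moment bound. Only the bivariate distributions enter, so pairwise normality could replace joint normality. The results concern the null hypothesis and vanishing levels. We do not treat power, and we do not claim that the bounds on $a$ are optimal.

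## Supplementary Materials

### S1 Proofs of Lemmas 1 and 2, Theorem 1 and Corollary 1

#### S1.1 Proof of Lemma 1

Let $R_i=\sum_{j\ne i}|y_j|$, so that $R_i\ge|S-y_i|$, and let $q_i=|y_i|R_i/(\epsilon u^2)$. Since $x\mapsto x^s$ is subadditive on $[0,\infty)$,
$$W\ \ge\ \sum_i q_i^s\ \ge\ \Big(\sum_i q_i\Big)^s. \tag{S.1}$$

For the last inequality in (3.1), we may assume that $S\ge u$ and $N_-=0$. Then $R_i\ge S-y_i\ge\epsilon u$ for every $i$. Hence $\sum_iq_i\ge\sum_i|y_i|/u\ge1$, and so $W\ge1$.

The first inequality is clear if $N_+\le1$ and $S>u$. Otherwise $N_+\ge2$ or $S\le u$. In either case, every $i$ with $y_i>(1+\epsilon)u$ has $R_i>\epsilon u$, and therefore $q_i>1$. Hence $W\ge N_+$. $\square$

#### S1.2 Proof of Lemma 2

The covariance matrix of $(X,X')$ has eigenvalues at most $1+\rho$ and determinant at least $1-\rho^2$. The joint density is therefore at most
$$\frac{w(x)w(x')}{2\pi\sqrt{1-\rho^2}},\qquad w(x)=\exp\Big\{-\frac{x^2}{2(1+\rho)}\Big\}.$$
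Let $\phi$ be the standard normal density and let $1/m+1/m'=1$. By Hölder's inequality,
$$\int fw\,dx\le\Big(\int f^m\phi\,dx\Big)^{1/m}\Big(\int (w\phi^{-1/m})^{m'}dx\Big)^{1/m'}.$$
The last integral is finite because $1/m<1/(1+\rho)$. The same bound holds for $g$, and we multiply the two. $\square$

#### S1.3 Proof of Theorem 1

At $\theta=1/(1+\rho)$, the quantity $\gamma=2\theta-1-2(1-\theta)a$ equals $(1-\rho-2\rho a)/(1+\rho)$, which is positive. We may therefore fix $0<\theta<1/(1+\rho)$ with $\gamma>0$, and then fix $m$ with $1+\rho<m<1/\theta$.

Fix $\epsilon\in(0,1)$, and apply Lemma 1 to $Y_1,\ldots,Y_d$ with $s=\eta\theta<1$ and $u=d^{1/\eta}t_\alpha$. Then $\{T\ge t_\alpha\}=\{S\ge u\}$, so
$$\mathsf EN_+-\mathsf EW\ \le\ P^\Sigma_{H_0}(T\ge t_\alpha)\ \le\ \mathsf EN_-+\mathsf EW. \tag{S.2}$$
As $\alpha\to0$, we have $u\to\infty$ and $u^{\eta}\sim\kappa d/\alpha$. By (2.1),
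$$\frac{\mathsf EN_\pm}{\alpha}=\frac{d\,P\{Y_1>(1\pm\epsilon)u\}}{\alpha}\longrightarrow(1\pm\epsilon)^{-\eta},$$
and these expectations do not depend on $\Sigma$.

Since $sm<\eta$, Lemma 2 and (2.1) give $\mathsf E|Y_iY_j|^s\le K(\mathsf E|Y_1|^{sm})^{2/m}<\infty$ for all $i\ne j$ and all $\Sigma\in\mathcal F^\pm_{d,\rho}$. Thus, uniformly in $\Sigma$,
$$\frac{\mathsf EW}{\alpha}=O\big(d^2u^{-2\eta\theta}\alpha^{-1}\big)=O\big(d^{2-2\theta}\alpha^{2\theta-1}\big)=O(\alpha^{\gamma})\longrightarrow0. \tag{S.3}$$
Divide (S.2) by $\alpha$, let $\alpha\to0$, and then let $\epsilon\to0$. $\square$

#### S1.4 Proof of Corollary 1

By (2.1), $c_\alpha=O(\alpha^{-1})$ and $\ell_\alpha=O(\alpha^{-2})$. So $d=O(\alpha^{-a})$, with $a=a_C$ in part 1 and $a=2a_L$ in part 2. The hypothesis of Theorem 1 can be written as $2\rho(1+\rho)a<1-\rho^2$. It holds in both parts because
$$2\rho(1+\rho)<(\sqrt3\rho+\sqrt2)^2,\qquad 4\rho(1+\rho)<5\rho^2+4\sqrt3\rho+2 .$$
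Finally, $I\in\mathcal F_{d,\rho}\subset\mathcal F^\pm_{d,\rho}$ and $P^I_{H_0}(T\ge t_\alpha)=\alpha$. $\square$

### S2 Proof of Theorem 2

Take $Y_i=p_i^{-1/\eta}$ and $u=(d/\alpha)^{1/\eta}$. The rejection event is $\{S>u\}$, and (2.1) holds with $\kappa=1$. If $\eta\le1+\rho$, the hypothesis is $2\rho a<1-\rho$, and $s=\eta\theta<1$ for every $\theta<1/(1+\rho)$. The proof of Theorem 1 then applies unchanged.

Suppose that $\eta>1+\rho$, so that $2(\eta-1)a<1-\rho$. By continuity at $\theta=1/(1+\rho)$, we can fix $\theta\in(1/\eta,\,1/(1+\rho))$ with
$$\gamma'=2\theta-1-2(\eta-1)\theta a>0.$$
Now $s=\eta\theta>1$, and convexity gives
$$d^{2s-2}W\ \ge\ d^{s-1}\sum_iq_i^s\ \ge\ \max\Big\{\sum_iq_i^s,\ \Big(\sum_iq_i\Big)^s\Big\}.$$
These two lower bounds are all that the proof of Lemma 1 takes from (S.1). Hence (3.1) holds with $d^{2s-2}W$ in place of $W$. With $1+\rho<m<1/\theta$, the calculation in (S.3) gives
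$$\frac{d^{2s-2}\,\mathsf EW}{\alpha}=O\big(d^{2(\eta-1)\theta}\alpha^{2\theta-1}\big)=O(\alpha^{\gamma'})\longrightarrow0,$$
uniformly in $\Sigma$. The limits of $\mathsf EN_\pm/\alpha$ are again $(1\pm\epsilon)^{-\eta}$, and we conclude as before. $\square$
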